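# Causally interpretable meta-analysis over a network of trials: a necessary and sufficient condition for identification, efficient estimation, and the cost of indirect evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transport of average treatment effects to a target population from randomized trials that compare different treatments and enroll different patients. Under exchangeability in measure, we show that the effect is identified if and only if, at almost every target covariate value, the trials that enroll at that value connect the two treatments. Necessity requires only that conditional outcome means avoid the boundary of the outcome range. We express the semiparametric efficiency bound through the effective resistance of this local network, and we attain it under smoothness of the treatment effects without modeling trial participation. When the intermediate comparisons are rough, the minimax rate depends on the number of trials needed to link the treatments. Its exponent is a harmonic mean of smoothness exponents, and the same estimator attains it. Last, we give sharp bounds for the effect when connectivity or exchangeability fails.

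## Introduction

A decision maker who consults several randomized trials usually cares about a population that none of them sampled. Dahabreh et al. [1] showed that the average treatment effect in such a population is identified under three main requirements. Conditional treatment effects must be shared by the trials and the target population (exchangeability in measure). Every trial must assign both treatments of interest. Every trial must also be able to enroll every target covariate pattern. Later work replaced the last requirement by coverage by the union of the trials [2, 3], and Su et al. [3] derived the corresponding efficiency bound. These results for exchangeability in measure still need a head-to-head trial at every covariate pattern.

As an example, suppose that drugs $a$ and $b$ have each been compared with placebo and with an older drug, in four separate trials, and that the target population includes mild and severe disease. If both placebo trials enrolled mild patients and both active-control trials enrolled severe patients, we can compare $a$ with $b$ through placebo in one stratum and through the older drug in the other. Now exchange the eligibility criteria of the two trials of $b$. The usual network diagram is unchanged, and every treatment is still studied in both strata. Yet neither stratum supports a comparison of $a$ with $b$. The relevant network therefore varies with the covariates, and with many covariates it is usually unknown.

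In this paper, we replace the positivity conditions of [1–3] with a connectivity condition on these local networks, and we show that the condition cannot be weakened. We derive the efficiency bound and an estimator that attains it without learning the networks. We then show that indirect evidence can change the rate of convergence: each additional link between $a$ and $b$ can cost a power of the sample size, even when all trials overlap well with the target population. Last, we obtain sharp bounds under violations of the conditions. Formal statements and proofs are in the eAppendices.

## Causal quantities of interest

Let $\mathcal S=\{1,\dots,m\}$ index the trials and let $S=0$ denote the target population. Trial $s$ assigns treatments from a subset $\mathcal Z_s$ of a finite set $\mathcal Z$. As in [1], the composite dataset has $n$ independent and identically distributed observations. We record the source $S$ and baseline covariates $X$ for everyone, and the assignment $Z$ and outcome $Y$ for trial participants. Write $P_s$ for the law of $X$ given $S=s$, and
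$$\pi_s=\Pr[S=s]>0,\qquad p_s(x)=\Pr[S=s\mid X=x],\qquad e_{sz}(x)=\Pr[Z=z\mid X=x,S=s].$$
Let $\mu_{sz}(x)$ and $\sigma^2_{sz}(x)$ be the mean and variance of $Y$ given $(X,S,Z)=(x,s,z)$.

The potential outcomes $Y^z$ are integrable. For two distinct treatments $a$ and $b$, the quantity of interest is
$$\psi=\mathrm E[Y^a-Y^b\mid S=0].$$

The *local network* $G(x)$ is the bipartite graph on trials and treatments that has an edge $(s,z)$ when $p_s(x)e_{sz}(x)>0$.

## Identification using a network of trials

### Identifiability conditions

*N1. Consistency:* $Y=Y^Z$ for trial participants.

*N2. Exchangeability over assignment:* $\mathrm E[Y^z\mid X=x,S=s,Z=z]=\mathrm E[Y^z\mid X=x,S=s]$ for almost every $x$ and every edge $(s,z)$ of $G(x)$.

*N3. Exchangeability in measure:* For $P_0$-almost every $x$, whenever $z$ and $z'$ are both adjacent to $s$ in $G(x)$,
$$\mathrm E[Y^z-Y^{z'}\mid X=x,S=s]=\mathrm E[Y^z-Y^{z'}\mid X=x,S=0].$$

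*N4. Local connectivity:* For $P_0$-almost every $x$, some path in $G(x)$ joins $a$ to $b$.

Conditions B1 through B5 of [1] imply N1 through N4. The overlap condition of [2, 3] is the case of N4 in which the path passes through only one trial.

### Identification

A *unit flow* assigns numbers $j_{sz}(x)$ to the edges of $G(x)$, and zero to all other pairs, so that
$$\sum_z j_{sz}(x)=0\ \text{ for each } s,\qquad \sum_s j_{sz}(x)=I(z=a)-I(z=b)\ \text{ for each } z.\tag{1}$$
Under N1 through N4, measurable unit flows exist, and each of them gives
$$\psi=\mathrm E\Big[\sum_{s,z}j_{sz}(X)\mu_{sz}(X)\,\Big|\,S=0\Big].\tag{2}$$
When the integrand below is integrable, we also have the weighting expression
$$\psi=\frac1{\pi_0}\mathrm E\Big[I(S\ne0)\frac{p_0(X)\,j_{SZ}(X)}{p_S(X)\,e_{SZ}(X)}\,Y\Big].\tag{3}$$
The pooled identification results of [1] correspond to the flow $j_{sa}=-j_{sb}=p_s/(1-p_0)$.

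Conversely, suppose that N4 fails and that the conditional potential outcome means are interior to the outcome range. Then $\psi$ is not identified, even if exchangeability in measure is assumed for all pairs of treatments in all trials (eAppendix A).

## Estimation & Inference

We use two further conditions. Here $\|f\|_\beta$ is the Hölder norm on $[0,1]^d$. It bounds the derivatives of order less than $\beta$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of those of highest order.

*E1. Design:* $X\in[0,1]^d$ and $Y\in[0,1]$. The randomization probabilities are known, and $e_{sz}\ge e_*>0$ for $z\in\mathcal Z_s$.

*E2. Smooth common contrasts:* For given $0<\beta\le\gamma$ and $L>0$, let
$$\mathcal H=\{g=(g_z)_{z\in\mathcal Z}:\ g_b=0,\ \|g_a\|_\gamma\le L,\ \|g_z\|_\beta\le L\text{ for }z\neq a\}.$$
There is $\tau\in\mathcal H$ such that $\mu_{sz}-\mu_{sz'}=\tau_z-\tau_{z'}$, $P_s$-almost surely, for every trial $s$ and all $z,z'\in\mathcal Z_s$.

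Condition E2 also makes the trials agree outside the support of the target population. Together with (2), it gives $\psi=\mathrm E[\tau_a(X)\mid S=0]$. It places no smoothness requirement on covariate distributions or on trial-specific baseline risks.

The case $\gamma>\beta$ describes two similar drugs whose difference varies more smoothly than their effects against other comparators. It relaxes the shared effect modifier assumption [4], under which $\tau_a$ is constant.

### Estimation by balancing

Take working functions $\widehat\mu_{sz}\in[0,1]$ and $\widehat\sigma^2_{sz}\in[\sigma_*^2,1]$, where $\sigma_*>0$. They may be constants, or they may be fitted on separate data. A subscript $iz$ means evaluation at $(X_i,S_i,z)$, and sums over $i,z$ run over trial participants and $z\in\mathcal Z_{S_i}$. Define
$$U_{iz}=\widehat\mu_{iz}+\frac{I(Z_i=z)}{e_{iz}}(Y_i-\widehat\mu_{iz}),\qquad \widehat\psi=\sum_{i,z}\widehat w_{iz}U_{iz}.\tag{4}$$

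Let $\mathbb Tg$ be the average of $g_a(X_i)$ over the $n_0$ target observations, or zero if $n_0=0$. Among weights with $\sum_zw_{iz}=0$ for every $i$, we choose $\widehat w$ to minimize the strictly convex criterion $B(w)^2+\|w\|^2$, where
$$B(w)=\sup_{g\in\mathcal H}\Big\{\mathbb Tg-\sum_{i,z}w_{iz}g_z(X_i)\Big\},\qquad \|w\|^2=\sum_{i,z}\frac{\widehat\sigma^2_{iz}}{e_{iz}}w_{iz}^2.\tag{5}$$
This adapts minimax linear estimation [5, 6] to a network. The zero-sum constraint removes the baseline risks. The estimator uses neither $p_s(x)$ nor $G(x)$.

### Efficiency

Give each edge of $G(x)$ the conductance $c_{sz}=p_se_{sz}/\sigma_{sz}^2$. The effective resistance between $a$ and $b$ is
$$R(x)=\min_{j\text{ a unit flow}}\ \sum_{(s,z)\in G(x)}j_{sz}^2/c_{sz}(x).$$
When the outcome variances are bounded away from zero, the semiparametric efficiency bound is
$$V=\frac1{\pi_0}\Big\{\operatorname{Var}[\tau_a(X)\mid S=0]+\mathrm E[p_0(X)R(X)\mid S=0]\Big\}.\tag{6}$$
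If every trial compares only $a$ and $b$, the trials are resistors in parallel and (6) is the bound of Su et al. [3].

If $V=\infty$, no regular root-$n$ estimator exists. If $V<\infty$, $\beta>d/2$, and the working functions are consistent at any rate, then
$$\sqrt n(\widehat\psi-\psi)\rightsquigarrow N(0,V).$$
No lower bound on the participation probabilities is needed (eAppendix B). Consistent working functions can always be obtained by applying a universally consistent regression method [7] to a vanishing fraction of the data.

### Inference

Let $\widetilde\tau$ minimize $\sum_i\sum_{z,z'\in\mathcal Z_{S_i}}\{U_{iz}-U_{iz'}-g_z(X_i)+g_{z'}(X_i)\}^2$ over $g\in\mathcal H$. Let $\widehat v_0$ be the variance of $\widetilde\tau_a(X_i)$ in the target sample. Under the conditions just given, $\widehat V=n\|\widehat w\|^2+(n/n_0)\widehat v_0$ is consistent for $V$. Wald intervals are therefore asymptotically valid.

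### The cost of indirect evidence

For results that hold uniformly over a model, we need a quantitative version of N4. A *chain of length $r$* from $a$ to $b$ is a sequence of treatments $a=z_0,\dots,z_r=b$ with trials $s_1,\dots,s_r$ such that $s_i$ assigns both $z_{i-1}$ and $z_i$. Fix $q\in(0,1)$ and any nonempty family $\mathfrak F$ of subcollections of trials, each of which contains such a chain.

*E3. Overlap along some chain:* For $P_0$-almost every $x$, there is $\mathcal C\in\mathfrak F$ such that $p_s(x)/\pi_s\ge q\,p_0(x)/\pi_0$ for all $s\in\mathcal C$.

The subcollection may depend on $x$ in an arbitrary and unknown way. Let $\ell$ be the maximum, over $\mathcal C\in\mathfrak F$, of the length of the shortest chain in $\mathcal C$. Put $\kappa_\beta=\min(1/2,\beta/d)$, define $\kappa_\gamma$ likewise, and let $\rho$ be the harmonic mean given by
$$\frac1\rho=\frac1\ell\Big(\frac1{\kappa_\gamma}+\frac{\ell-1}{\kappa_\beta}\Big).\tag{7}$$

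Let $\mathcal R_n$ be the minimax root mean squared error over all laws satisfying E1 through E3, with the $\pi_s$ and $e_{sz}$ fixed. Suppose that $\beta\le1$, or $\ell=1$, or $\kappa_\beta=\kappa_\gamma$. In eAppendices C and D we show that, for every collection of trials and every $\mathfrak F$,
$$n^{-\rho-o(1)}\le\mathcal R_n\le Cn^{-\rho}.\tag{8}$$
If also $\gamma\ge d/2$, then $\mathcal R_n$ has exact order $n^{-\rho}$. The estimator (4) attains the upper bound without knowing $\mathfrak F$, $q$, or $\ell$.

For example, take four covariates, Lipschitz intermediate contrasts, and $\gamma=2$. Chains of one, two, three, and four trials give the rates
$$n^{-1/2},\qquad n^{-1/3},\qquad n^{-3/10},\qquad n^{-2/7}.$$
These rates apply even when $\mathfrak F=\{\mathcal S\}$, so that every trial overlaps the target population. The efficiency bound does not reveal them, because E3 keeps $p_0(x)R(x)$ bounded.

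The exponent has a simple interpretation. To cancel rough intermediate effects to accuracy $\varepsilon$, we need one participant from each of $\ell$ trials, all within distance $\varepsilon^{1/\beta}$ of one another. There are about $n(n\varepsilon^{d/\beta})^{\ell-1}$ such groups, and $\varepsilon^{-1/\kappa_\gamma}$ of them are needed. Equating these numbers gives (7).

One range is not settled. When $\ell\ge2$, $1<\beta<d/2$, and $\gamma>\beta$, we prove only that the exponent lies between $\kappa_\beta$ and $\rho$.

## Violations of connectivity or exchangeability in measure

Suppose now that potential outcomes lie in $[0,1]$, and drop N4. For each trial with $p_s(x)>0$, the investigator specifies a set of treatments $\mathcal T_s(x)$ and a tolerance $\Gamma_s(x)\ge0$, both measurable in $x$. We replace N3 with the following condition.

*N3′. Bounded violations:* For $P_0$-almost every $x$ and all $z,z'\in\mathcal T_s(x)$, the two sides of the equation in N3 differ by at most $\Gamma_s(x)$.

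Let $\mu^+_{sz}=\mu^-_{sz}=\mu_{sz}$ on edges of $G(x)$, and let $\mu^+_{sz}=1$ and $\mu^-_{sz}=0$ otherwise. Give each ordered pair of treatments the possibly negative length
$$\Lambda_x(z,z')=\min\Big\{1,\ \min_{s:\ p_s(x)>0,\ z,z'\in\mathcal T_s(x)}\big[\mu^+_{sz}(x)-\mu^-_{sz'}(x)+\Gamma_s(x)\big]\Big\}.$$

The observed law is compatible with N1, N2, and N3′ if and only if, for $P_0$-almost every $x$, no directed cycle has negative length. This is the complete set of observed data implications. When it holds, let $D_x$ denote shortest directed path length. The identified set for $\psi$ is then exactly
$$\Big[-\mathrm E[D_X(b,a)\mid S=0],\ \ \mathrm E[D_X(a,b)\mid S=0]\Big]\tag{9}$$
(eAppendix E).

Dahabreh et al. [1] noted that sensitivity analysis with several trials requires mutually compatible bias functions. Result (9) enforces compatibility automatically, so the investigator need only bound the size of each violation.

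## Discussion

Different features of the local network answer different questions. Connectivity determines identification, effective resistance determines the efficiency bound, and chain length determines the minimax exponent for rough effects.

Combining contrasts through a common comparator is a familiar idea [4, 8]. It has causal formulations for external comparators [9] and for aggregate network data [10]. Dahabreh et al. [2] also allow treatments to differ across trials, under the stronger assumption that potential outcomes themselves are exchangeable. Our identification result lets the links vary with the covariates and adds the converse. The electrical interpretation of network meta-analysis is due to Rücker [11], and a bipartite version appears in [12]. The bounds (9) apply the classical theory of difference constraints and extend Manski's intersection of study-specific bounds [13]. Zou and Ding [14] develop bias-aware network meta-analysis for study-level comparisons.

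The efficiency of minimax balancing weights for linear functionals of a regression is studied in [6, 15, 16]. Our efficiency argument builds on that work, with the added restrictions that a network places on the regression. Our conditions and those of Su et al. [3] are not nested. They use a product-rate condition involving estimated participation probabilities, whereas we use known randomization and smooth contrasts.

The closest rate result we know is that of Gao and Han [17]. They estimate a smooth difference between two rough regression functions by keeping only well-matched pairs. We are not aware of an earlier minimax rate that depends on the length of a chain of trials. Our lower bound uses the mixture and moment-matching methods of [18–20]. Its new ingredient is an algebraic construction that hides the treatment effect from every group of fewer than $\ell$ nearby participants.

The results are theoretical, and we have not evaluated the estimator on trial data. They assume a fixed number of trials, a common set of measured covariates, and a specified smoothness class. Adaptation to unknown smoothness and the remaining range of $\beta$ require further work.

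## eAppendix A. Identification

Write $m_{sz}(x)=\mathrm E[Y^z\mid X=x,S=s]$, including $s=0$. Conditions N1 and N2 give $m_{sz}=\mu_{sz}$ on edges.

Conversely, any integrable array $m$ with values in the outcome range that agrees with $\mu$ on edges is compatible with the observed law. To see this, set $Y^z=Y$ for participants assigned to $z$, and set $Y^z=m_{Sz}(X)$ for everyone else. For binary outcomes, use a Bernoulli draw with that mean. The resulting law satisfies N1 and N2 and has conditional means $m$. We call it the *completion* of $m$.

**Proposition 1.** *Assume N1 through N3.*

*(i) Under N4, a measurable unit flow exists. Every such flow satisfies (2), and satisfies (3) when its integrand is integrable.*

*(ii) Suppose that N4 fails and that the $m_{Sz}(X)$ are almost surely interior to the interval of possible outcome means. Then another law satisfying N1 through N3 has the same observed distribution and a different $\psi$. This remains true if N3 is imposed for all treatment pairs.*

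**Proof:** (i) For each of the finitely many graphs that join $a$ to $b$, fix a simple path from $a$ to $b$. Label its edges $+1,-1,\dots,+1,-1$. This defines a measurable unit flow.

By N1 through N3, the difference $\mu_{sz}-m_{0z}$ has the same value on all edges at $s$. Therefore (1) gives
$$\sum_{s,z}j_{sz}\mu_{sz}=\sum_z m_{0z}\sum_sj_{sz}=m_{0a}-m_{0b}.$$
Averaging over $P_0$ proves (2). The conditional mean of the integrand in (3), given $X$, is $p_0\sum_{s,z}j_{sz}\mu_{sz}$, which proves (3).

(ii) Let $K(x)$ be the component of $a$ in $G(x)$, with the convention $0\notin K(x)$. Where $b\in K(x)$, set $\delta(x)=0$. Elsewhere choose a measurable $\delta(x)\in(0,1]$ smaller than the distance to the boundary of every $m_{sz}(x)$ with $p_s(x)>0$. Define
$$m'_{sz}(x)=m_{sz}(x)+\delta(x)\{I(z\in K(x))-I(s\in K(x))\}.$$
The ends of an edge lie in the same component, so $m'=\mu$ on edges. Each treatment contrast changes by the same amount in all populations, so either version of N3 is preserved. The completion of $m'$ has effect $\psi+\mathrm E[\delta(X)\mid S=0]>\psi$. ∎

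## eAppendix B. Efficiency

In eAppendices B through D, $\psi$ denotes the observed data functional $\mathrm E[\tau_a(X)\mid S=0]$. Positive constants $C,c,c_1,\dots$ do not depend on $n$.

We use two standard facts. A $\beta$-Hölder ball has a $t$-net in the supremum norm of log-cardinality at most $Ct^{-d/\beta}$ [21, Theorem 2.7.1]. A class with a finite $L_2$ bracketing entropy integral is Donsker [22, Theorem 19.5].

### Properties of the weights

Let $\langle\cdot,\cdot\rangle$ be the inner product of the norm in (5), which is uniformly equivalent to the Euclidean norm. Define
$$(Ag)_{iz}=\frac{e_{iz}}{\widehat\sigma^2_{iz}}\{g_z(X_i)-\bar g_i\},$$
where $\bar g_i$ is the average of $g_z(X_i)$ over $\mathcal Z_{S_i}$ with weights $e_{iz}/\widehat\sigma^2_{iz}$. Then $Ag$ satisfies the zero-sum constraint, and $\langle w,Ag\rangle=\sum_{i,z}w_{iz}g_z(X_i)$ for all zero-sum $w$. With $\operatorname{osc}_s(g,x)=\max_{z,z'\in\mathcal Z_s}|g_z(x)-g_{z'}(x)|$, we have
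$$\|Ag\|^2\ge\frac{e_*}2\sum_{i:S_i\neq0}\operatorname{osc}_{S_i}(g,X_i)^2.\tag{B.1}$$

By E2 and the zero-sum constraint,
$$\widehat\psi-\psi=\sum_{i,z}\widehat w_{iz}(U_{iz}-\mu_{iz})+\{\langle\widehat w,A\tau\rangle-\mathbb T\tau\}+(\mathbb T\tau-\psi).\tag{B.2}$$
Condition on the working functions and on all $(X_i,S_i)$. The vectors $(U_{iz}-\mu_{iz})_z$ are then independent, centered, and bounded, so the first term has conditional variance at most $C\|\widehat w\|^2$. The second term has absolute value at most $\widehat B=B(\widehat w)$.

The set $\{(\mathbb Tg,Ag):g\in\mathcal H\}$ is compact, convex, and symmetric. The subgradient condition for $\widehat w$ therefore gives $g^\dagger\in\mathcal H$ with
$$\widehat B=\mathbb Tg^\dagger-\langle\widehat w,Ag^\dagger\rangle,\qquad\widehat w=\widehat B\,Ag^\dagger.\tag{B.3}$$
Solving for $\widehat B$, and dividing $g^\dagger$ by $(1+\|Ag^\dagger\|^2)^{1/2}$, yields
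$$\widehat B^2+\|\widehat w\|^2=\frac{(\mathbb Tg^\dagger)^2}{1+\|Ag^\dagger\|^2}\le\omega^2,\qquad \omega=\sup\{\mathbb Tg:g\in\mathcal H,\ \|Ag\|\le1\}.\tag{B.4}$$

### The efficient influence function

By Thomson's principle and the maximum principle [23], the flow attaining $R(x)$ has the form $j^*_{sz}=c_{sz}(v_z-v_s)$. The potentials satisfy $v_b=0$, $v_a=R$, and $0\le v\le R$; we set them to zero outside the component of $a$. Put $u=p_0v/\pi_0$, with $u=0$ where $p_0=0$, and define
$$\varphi=\frac{I(S=0)}{\pi_0}\{\tau_a(X)-\psi\}+I(S\ne0)\frac{u_Z(X)-u_S(X)}{\sigma^2_{SZ}(X)}\{Y-\mu_{SZ}(X)\}.$$

**Proposition 2.** *Assume N4, E1, E2, and $\sigma^2_{sz}\ge\sigma_*^2$.*

*(i) Suppose that $\tau$ satisfies the Hölder bounds strictly. If $V<\infty$, then $\varphi$ is the efficient influence function and $\mathrm E[\varphi^2]=V$. If $V=\infty$, no regular root-$n$ estimator exists.*

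*(ii) Suppose that $V<\infty$, $\beta>d/2$, and the working functions are consistent in $L_2(P_s)$. Then $\widehat\psi-\psi=n^{-1}\sum_{i=1}^n\varphi_i+o_p(n^{-1/2})$ and $\widehat V\to_pV$.*

**Proof:** *Step 1: population weights.* On edges, let
$$W_{sz}=\frac{e_{sz}}{\sigma^2_{sz}}(u_z-u_s)=\frac{p_0\,j^*_{sz}}{\pi_0\,p_s},$$
and set $W_{sz}=0$ otherwise, including for $s=0$. By (1), $\sum_zW_{sz}=0$, and every bounded $g$ with $g_b=0$ satisfies
$$\mathrm E\Big[\sum_zW_{Sz}(X)g_z(X)\Big]=\mathrm E[g_a(X)\mid S=0].\tag{B.5}$$
Also, $\mathrm E[\sum_zW_{Sz}^2\sigma^2_{Sz}/e_{Sz}]=\mathrm E[p_0^2R]/\pi_0^2$, where the sum is over edges. Thus $\mathrm E[\varphi^2]=V$, and $W\in L_2$ when $V<\infty$.

Let $A^0g$ be the function of $(X,S)$ defined like $Ag$, but with the true variances. The map $A^0$ is bounded in $L_2$, and $W=A^0u$. The truncation $u^M=u\,I(p_0R\le M)$ is bounded, so its treatment coordinates can be approximated in $L_2$ by smooth $g$ with $g_b=0$. Hence, if $V<\infty$, $W$ is an $L_2$ limit of functions $A^0g$ with $g$ smooth.

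*Step 2: the bound.* For smooth $g$ with $g_b=0$, multiply the observed density by $1+th$, where
$$h=\frac{I(S=0)}{\pi_0}\{\tau_a(X)-\psi\}+I(S\neq0)\frac{(A^0g)_Z}{e_{SZ}(X)}\{Y-\mu_{SZ}(X)\}.$$
This score is bounded. The submodel preserves $\pi_s$, $e_{sz}$, and N4, and it replaces $\tau$ by $\tau+tg$. It therefore lies in the model for small $t$. Along it,
$$\partial_t\psi_t|_{t=0}=\operatorname{Var}[\tau_a\mid S=0]/\pi_0+\mathrm E[g_a\mid S=0].$$

As $g\to u^M$, both this derivative and $\mathrm E[h^2]$ tend to $V_M$, defined as (6) with $p_0R$ replaced by $p_0R\,I(p_0R\le M)$. The Cramér–Rao bounds thus approach $V_M$, and $V_M\uparrow V$. By the convolution theorem [22, Theorem 25.20], the limit law of a regular estimator has a normal convolution factor with each of these Cramér–Rao variances. That is impossible if $V=\infty$.

If $V<\infty$, the same scores approximate $\varphi$ in $L_2$. It remains to check that $\varphi$ is a gradient. Along any smooth submodel with bounded score $h$, (B.5) gives $\int\tau_{a,t}\,dP_0=\mathrm E[\sum_zW_{Sz}\mu_{Sz,t}]$, with expectations under the true law. Since $\partial_t\mu_{sz,t}=\mathrm E[(Y-\mu_{sz})h\mid X,S=s,Z=z]$, differentiation gives $\partial_t\psi_t=\mathrm E[\varphi h]$. This proves (i).

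*Step 3: convergence of the weights.* Put $w^*_{iz}=W_{S_iz}(X_i)/n$ and $\Delta(g)=\mathbb Tg-\langle w^*,Ag\rangle$. With $\mathbb G_n$ the empirical process, (B.5) gives
$$\sqrt n\,\Delta(g)=\frac n{n_0}\mathbb G_n\Big[I(S=0)\Big(g_a-\int g_a\,dP_0\Big)\Big]-\mathbb G_n\Big[\sum_zW_{Sz}g_z\Big].\tag{B.6}$$
Over any fixed multiple of $\mathcal H$, both index classes have bracketing entropy $O(t^{-d/\beta})$ and are Donsker. Hence $B(w^*)=O_p(n^{-1/2})$. Also $\|w^*\|=O_p(n^{-1/2})$, so optimality gives the same order for $\widehat B$ and $\|\widehat w\|$. From (B.3),
$$\widehat B^2+\|\widehat w-w^*\|^2=\widehat B\,\Delta(g^\dagger)+\langle w^*-\widehat w,w^*\rangle.\tag{B.7}$$
We show that both terms on the right are $o_p(1/n)$.

For the first term, let $g^n=\sqrt n\,\widehat Bg^\dagger$. Its Hölder norms are $O_p(1)$, and $\|Ag^n\|^2=n\|\widehat w\|^2=O_p(1)$. By (B.1) and the uniform law of large numbers, $\operatorname{osc}_s(g^n,\cdot)\to_p0$ in $L_2(P_s)$ for each trial.

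Since $W\in L_2$ sums to zero over treatments and $g^n$ is uniformly bounded in probability, $\sum_zW_{Sz}g^n_z\to_p0$ in $L_2$. Moreover, N4 gives
$$|g^n_a(x)|\le\sum_{s\in\mathcal S:\ p_s(x)>0}\operatorname{osc}_s(g^n,x)\quad\text{for }P_0\text{-almost every }x.\tag{B.8}$$
The restriction of $P_0$ to $\{p_s>0\}$ is absolutely continuous with respect to $P_s$. Thus $g_a^n\to_p0$ in $L_2(P_0)$. Asymptotic equicontinuity in (B.6) now gives $n\widehat B\Delta(g^\dagger)=\sqrt n\Delta(g^n)=o_p(1)$.

For the second term, fix $\eta>0$. Step 1 and consistency of $\widehat\sigma^2$ give a fixed smooth $g$ with $\sqrt n\|w^*-Ag/n\|\le\eta+o_p(1)$. This $g$ lies in $C_g\mathcal H$ for some constant $C_g$, so
$$n|\langle w^*-\widehat w,w^*\rangle|\le\sqrt n\|w^*-\widehat w\|\{\eta+o_p(1)\}+C_g\{B(w^*)+\widehat B\}.$$
As $\eta$ is arbitrary, the left side is $o_p(1)$. By (B.7), $\widehat B$ and $\|\widehat w-w^*\|$ are both $o_p(n^{-1/2})$.

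*Step 4: expansion.* The second term of (B.2) is now negligible. In the first term, replace $\widehat w$ by $w^*$, and then $\widehat\mu$ by $\mu$. Each replacement adds a conditionally centered error with variance $o_p(1/n)$. For the latter replacement, this uses $W\in L_2$ and the boundedness and consistency of $\widehat\mu$. What remains of (B.2) is $n^{-1}\sum_i\varphi_i+o_p(n^{-1/2})$.

Finally, $n\|\widehat w\|^2=n\|w^*\|^2+o_p(1)\to_p\mathrm E[p_0^2R]/\pi_0^2$. The uniform law of large numbers for the least squares criterion gives $\operatorname{osc}_s(\widetilde\tau-\tau,\cdot)\to_p0$ in $L_2(P_s)$. The argument at (B.8) then gives $\widetilde\tau_a\to_p\tau_a$ in $L_2(P_0)$. A further application of the uniform law shows that $\widehat v_0$, and hence $\widehat V$, is consistent. ∎

## eAppendix C. The upper bound on the minimax risk

**Proposition 3.** *Uniformly over laws satisfying E1 through E3, and over all admissible working functions, $\mathrm E[(\widehat\psi-\psi)^2]\le Cn^{-2\kappa_\beta}$. If $\beta\le1$ or $\ell=1$, then $\mathrm E[(\widehat\psi-\psi)^2]\le Cn^{-2\rho}$.*

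**Proof:** By (B.2) and (B.4), the mean squared error is at most $C\mathrm E[\omega^2]+C/n$. Call $g\in\mathcal H$ *feasible* if $\|Ag\|\le1$. By (B.1), every feasible $g$ satisfies
$$\#\{i:S_i\ne0,\ \operatorname{osc}_{S_i}(g,X_i)\ge t/\ell\}\le Ct^{-2}.\tag{C.1}$$
Extend the data to an infinite independent sequence, and take its first $N$ observations, where $N\sim\text{Poisson}(n/2)$ is independent of the data. Except with exponentially small probability, $N\le n$ and $n_0\ge\pi_0n/2$.

*The case $\beta\le1$.* Fix a dyadic number $t\in[n^{-\rho},(\log n)^{-1/2}]$. Take a supremum-norm $t$-net $\mathcal N_t$ of $\{g_a:g\in\mathcal H\}$ such that
$$y:=\log|\mathcal N_t|+2\log n\le Ct^{-1/\kappa_\gamma}.$$
For $f\in\mathcal N_t$, let $E_f=\{|f|>3t\}$. If $\|g_a-f\|_\infty\le t$, then
$$\{|g_a|>4t\}\subseteq E_f\subseteq\{|g_a|>2t\}.$$

Partition $[0,1]^d$ into $k\le Ct^{-d/\beta}$ cubes on which every coordinate of every $g\in\mathcal H$ varies by at most $t/(2\ell)$. In each cube $Q$, some $\mathcal C\in\mathfrak F$ satisfies the inequalities of E3 on a subset of $P_0$-mass at least $P_0(Q)/|\mathfrak F|$. Choose a shortest chain in that $\mathcal C$. Its trials are distinct, and there are at most $\ell$ of them. Their counts in $Q$ in the Poisson sample are independent Poisson variables with means at least $\lambda_Q=c_1nP_0(Q)$.

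Let $N_Q$ be the smallest of these counts. Then
$$\mathrm E[e^{-N_Q}]\le\exp\{-c_2\min(\lambda_Q,\lambda_Q^\ell)\}.\tag{C.2}$$
For bounded $\lambda_Q$, this follows from the upper bound $1-(1-e^{-1})(1-e^{-\lambda_Q})^\ell$. For large $\lambda_Q$, it follows from the upper bound $\ell\exp\{-(1-e^{-1})\lambda_Q\}$.

Summing over the cubes that meet $E_f$, put
$$T_f=\sum_QN_Q,\qquad \Phi_f=\sum_Q\min(\lambda_Q,\lambda_Q^\ell).$$
The $N_Q$ are independent, so (C.2) and Markov's inequality give $\Pr[c_2\Phi_f>T_f+y]\le e^{-y}$. Likewise, the number of target observations in $E_f$ exceeds $2nP_0(E_f)+y$ with probability at most $e^{-y}$. With probability $1-O(n^{-2}\log n)$, none of the exceptional events occurs for any $f$ or $t$. We work on that event.

Let $g$ be feasible and let $f$ be within $t$ of $g_a$. Each cube meeting $E_f$ contains $N_Q$ disjoint groups with one participant from each trial of its chain. In such a group, add the contrasts of $g$ along the chain, evaluating each at its participant's covariates. The sum is within $t$ of $g_a(x)$ for $x\in Q\cap E_f$, so its absolute value exceeds $t$. Some member of the group is therefore counted in (C.1).

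It follows that $T_f\le Ct^{-2}$, and hence $\Phi_f\le Ct^{-1/\kappa_\gamma}$. Split the cubes according to whether $\lambda_Q>1$ and apply Hölder's inequality:
$$c_1nP_0(E_f)\le\sum_Q\lambda_Q\le\Phi_f+k^{1-1/\ell}\Phi_f^{1/\ell}\le Ct^{-1/\rho}.$$
Thus the fraction of target observations with $|g_a|>4t$ is at most $Ct^{-1/\rho}/n$. Summing over dyadic levels, and using $|g_a|\le L$ above the highest level, gives
$$\omega\le Cn^{-\rho}+\frac Cn\sum_tt^{1-1/\rho}+\frac{C(\log n)^{1/(2\rho)}}n\le Cn^{-\rho},$$
because $1/\rho\ge2$. Since $\omega\le L$ always, $\mathrm E[\omega^2]\le Cn^{-2\rho}$.

*The case $\ell=1$, with any $\beta$.* Use the same nets. Let $T_f$ count the participants in the Poisson sample who have $X\in E_f$ and belong to a trial assigning both $a$ and $b$. By E3, $T_f$ is Poisson with mean at least $cnP_0(E_f)$. Each such participant is counted in (C.1). The same exponential bound gives $nP_0(E_f)\le Ct^{-1/\kappa_\gamma}$, and the summation is unchanged.

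*The bound with $\kappa_\beta$, in all cases.* Use dyadic $t\ge n^{-\kappa_\beta}$ with the same upper limit, and a $(t/\ell)$-net of all of $\mathcal H$. Now $y\le Ct^{-1/\kappa_\beta}$. For a vector $f$ in this net, let $E_f=\{|f_a|>3t\}$, and let $T_f$ count the participants in the Poisson sample with $\operatorname{osc}_S(f,X)\ge3t/\ell$.

At almost every target point of $E_f$, some trial in the chain supplied by E3 has this property. So $T_f$ is Poisson with mean at least $cnP_0(E_f)$. If a feasible $g$ is within $t/\ell$ of $f$, all these participants are counted in (C.1). We obtain $nP_0(E_f)\le Ct^{-1/\kappa_\beta}$ and conclude as before. ∎

## eAppendix D. The lower bound on the minimax risk

We first construct latent variables whose low-order moments conceal a sum of $\ell$ contrasts.

**Lemma.** *There are families of probability measures $\nu_\theta$ for $\xi=(\alpha,\zeta)\in[q,1]^\ell\times\mathbb R^\ell$, supported in a fixed bounded set and on $\{\sum_r\zeta_r/\alpha_r=\theta\}$, with the following properties.*

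*(i) In one family, for some $\theta\ne0$, the measure $\nu_\theta$ and its reflection under $\zeta\mapsto-\zeta$ have equal moments of all degrees below $\ell$.*

*(ii) For each integer $D\ge\ell$, there is a family indexed by a neighborhood of $\theta=1$ whose moments of degree below $\ell$ are constant. Its moments of degree at most $D$ are polynomials in $1/\theta$ of degree at most $D$.*

**Proof:** Let $\Pi=\prod_r\alpha_r$ and $H=\sum_r\zeta_r\prod_{r'\neq r}\alpha_{r'}$. The constraint is $H=\theta\Pi$. Draw $(\alpha,\zeta_1,\dots,\zeta_{\ell-1})$ uniformly from $[q,1]^\ell\times[-1,1]^{\ell-1}$ and solve the constraint for $\zeta_\ell$. Call the resulting vector $\xi_\theta$.

Suppose that a polynomial vanishes at $\xi_\theta$ almost surely. Substituting for $\zeta_\ell$ then gives the zero rational function. Hence $H-\theta\Pi$ divides the polynomial over the field of rational functions in the other variables. As a linear polynomial in $\zeta_\ell$, $H-\theta\Pi$ has coprime coefficients: the leading one is $\alpha_1\cdots\alpha_{\ell-1}$, and none of its factors divides the other. By Gauss's lemma, the divisibility also holds in the polynomial ring.

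Two consequences follow. At $\theta_0=0$, the monomials of degree below $\ell$ are linearly independent functions of $\xi_{\theta_0}$, because $H$ has degree $\ell$. At $\theta_0=1$, the monomials of degree at most $D$ that are not divisible by $\Pi$ are linearly independent. Indeed, in any nonzero multiple of $H-\Pi$, the part of highest degree in $\alpha$ is a nonzero multiple of $\Pi$.

In either case, let $\phi$ list these monomials, including the constant. The matrix $\Sigma_\theta=\mathrm E[\phi(\xi_\theta)\phi(\xi_\theta)^\top]$ is invertible near $\theta_0$. Define $\nu_\theta$ by reweighting the law of $\xi_\theta$ with
$$1+\phi(\xi_\theta)^\top\Sigma_\theta^{-1}\{\mathrm E[\phi(\xi_{\theta_0})]-\mathrm E[\phi(\xi_\theta)]\}.$$
This weight is positive near $\theta_0$, and $\int\phi\,d\nu_\theta=\mathrm E[\phi(\xi_{\theta_0})]$. In particular, $\nu_\theta$ has mass one.

Part (i) follows because the law of $\xi_0$ is invariant under reflection. For (ii), repeatedly replace a factor $\Pi$ in a monomial by $H/\theta$. Each replacement preserves the total degree and lowers the degree in $\alpha$ by one. After at most $D$ rounds, only entries of $\phi$ remain, with coefficients polynomial in $1/\theta$. Monomials of degree below $\ell$ are already entries of $\phi$. ∎

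**Proposition 4.** *Let $0<\beta\le\gamma$. If $\gamma\ge d/2$, then $\mathcal R_n\ge cn^{-\rho}$ for large $n$. If $\gamma<d/2$, then for every $\rho'>\rho$ there is $c>0$ such that $\mathcal R_n\ge cn^{-\rho'}$ for large $n$.*

**Proof:** If $\beta\ge d/2$, then $\rho=1/2$. Give all populations the same covariate law, and let $Y$ be Bernoulli with mean $1/2\pm cn^{-1/2}I(Z=a)$. The two sample laws have bounded Kullback–Leibler divergence, so the two-point bound applies. From now on, assume $\beta<d/2$.

*Step 1: the laws.* Choose $\mathcal C\in\mathfrak F$ whose shortest chain has length $\ell$. Let $\operatorname{lev}(z)$ be the smaller of $\ell$ and the chain distance from $b$ to $z$ in $\mathcal C$. Then $\operatorname{lev}(b)=0$ and $\operatorname{lev}(a)=\ell$. Each $s\in\mathcal C$ has an index $r(s)\in\{1,\dots,\ell\}$ such that all its treatments have level $r(s)-1$ or $r(s)$.

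For a cube $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth bump that is supported in the interior of $Q$. We choose it equal to one on the *core* of $Q$, the concentric cube with half the side length. Divide $[0,1]^d$ into $J$ equal cubes, called *blocks*. Divide the core of each block into $K$ equal small cubes. The cores of the $k=JK$ small cubes are called *cells*.

For small $\varepsilon>0$ and a small constant $c_0$, take
$$\begin{aligned}
&J=1, &&K=\lfloor(c_0/\varepsilon)^{1/\beta}\rfloor^d, &&\text{if }\gamma\ge d/2,\\
&J=\lfloor(c_0/\varepsilon)^{1/\gamma}\rfloor^d, &&K=\lfloor(c_0/\varepsilon)^{1/\beta-1/\gamma}\rfloor^d, &&\text{if }\gamma<d/2.
\end{aligned}$$
In both cases $k\asymp\varepsilon^{-d/\beta}$. Give each block a parameter $\theta$ with $|\theta|\le2$. Give each of its small cubes a vector $\xi$ in the bounded set of the Lemma, or its reflection, with $\sum_r\zeta_r/\alpha_r=\theta$. Set $\tau_z=f_{\operatorname{lev}(z)}$, where $f_0=0$ and
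$$f_r=\varepsilon\sum_{\text{small cubes }Q}\chi_Q\sum_{r'\le r}\frac{\zeta_{Q,r'}}{\alpha_{Q,r'}}\quad(0<r<\ell),\qquad f_\ell=\varepsilon\sum_{\text{blocks }Q}\theta_Q\chi_Q.$$
Disjointness of the supports gives $\|f_r\|_\beta\le C\varepsilon k^{\beta/d}$ for all $r$, and $\|f_\ell\|_\gamma\le C\varepsilon J^{\gamma/d}$. Thus $\tau\in\mathcal H$ when $c_0$ and $\varepsilon$ are small. On each cell, $f_r-f_{r-1}=\varepsilon\zeta_r/\alpha_r$ for $r=1,\dots,\ell$.

Let $P_0$ be uniform on the cells. For $s\in\mathcal C$, let $P_s$ be uniform within cells, with cell masses proportional to $\alpha_{r(s)}$. Let the outcome be Bernoulli with mean
$$\mu_{sz}=\frac12+\varepsilon\frac{\zeta_{r(s)}}{\alpha_{r(s)}}I\{\operatorname{lev}(z)=r(s)\}.$$
Trials outside $\mathcal C$ enroll only at the origin, where $\tau=0$, and have Bernoulli$(1/2)$ outcomes. Conditions E1 and E2 hold. So does E3, because $dP_s/dP_0\ge q$ for $s\in\mathcal C$. The effect $\psi$ is $\varepsilon$ times the average of the block parameters.

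*Step 2: Poisson sampling.* For each $s\in\mathcal C$, observe a Poisson number of participants with mean $2n\bar\alpha_{r(s)}/q\ge2n$, where the bar denotes the average over cells. Each count is at least $n$ except with exponentially small probability. The laws of the other sources do not depend on the parameters. We can therefore simulate the original sample from this experiment up to vanishing total variation error, and it suffices to prove the bound here.

Given the parameters, the cells are independent. The data in one cell form a Poisson process with intensity $\lambda F_\xi\,dQ_0$, where $\lambda=2n|\mathcal C|/(qk)$ and
$$F_\xi(s,x,z,y)=\alpha_{r(s)}+2\varepsilon\zeta_{r(s)}(2y-1)I\{\operatorname{lev}(z)=r(s)\}.$$
Under $Q_0$, the trial is uniform on $\mathcal C$, the covariate is uniform on the cell, the assignment follows $e_{sz}$, and the outcome is Bernoulli$(1/2)$. For small $\varepsilon$, we have $q/2\le F_\xi\le2$.

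The density of observing $N$ points $o_1,\dots,o_N$, relative to $Q_0^N$, is
$$\frac{\lambda^N}{N!}e^{-\lambda\int F_\xi dQ_0}\prod_{h=1}^NF_\xi(o_h)=\sum_{i\ge0}\frac{\lambda^{N+i}}{N!\,i!}\Big(-\int F_\xi\,dQ_0\Big)^i\prod_{h=1}^NF_\xi(o_h).\tag{D.1}$$
Term $(N,i)$ is a polynomial of degree $N+i$ in $\xi$. Its absolute value is at most $(2\lambda)^{N+i}/(N!\,i!)$.

*Step 3: the case $\gamma\ge d/2$.* Take $\varepsilon=c_1n^{-\rho}$. Since $\rho>\beta/d$, we have $\lambda\to0$. Draw the cell vectors independently, either all from the measure in part (i) of the Lemma or all from its reflection. The two priors give $\psi=\varepsilon\theta$ and $\psi=-\varepsilon\theta$.

In (D.1), the terms with $N+i<\ell$ have equal averages under the two priors. Reflection changes $F_\xi$ by at most $C\varepsilon$, so it changes any other term by at most $C\varepsilon(4\lambda)^{N+i}/(N!\,i!)$. The two mixture densities for a cell therefore differ by at most $C\varepsilon4^N\lambda^{\max(N,\ell)}/N!$. Each density is at least $e^{-2\lambda}(q\lambda/2)^N/N!$. Their chi-squared divergence is thus at most
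$$C\varepsilon^2\sum_{N\ge0}\frac{(32/q)^N}{N!}\lambda^{2\max(N,\ell)-N}\le C\varepsilon^2\lambda^\ell.$$
Over all cells, the divergence is at most $\exp(Ck\varepsilon^2\lambda^\ell)-1$, and
$$k\varepsilon^2\lambda^\ell\asymp n^\ell\varepsilon^{2+(\ell-1)d/\beta}=c_1^{\ell/\rho}.$$
For small $c_1$, the total variation distance is below $1/2$. The two-point bound gives $\mathcal R_n\ge c\varepsilon$.

*Step 4: the case $\gamma<d/2$.* Take $\varepsilon=n^{-\rho'}$ and $\delta=\rho'/\rho-1>0$. Since $d/\beta\ge1/\rho$,
$$\lambda\asymp n\varepsilon^{d/\beta}\le n^{-\delta},\qquad K\lambda^\ell\asymp(n\varepsilon^{1/\rho})^\ell\le n^{-\delta}.$$
Because $k$ is polynomial in $n$, we can fix $D\ge\ell$ with $kn^{-\delta(D+1)}\to0$.

In a block with parameter $\theta$, draw the cell vectors independently from the measure $\nu_\theta$ in part (ii) of the Lemma. Write the mixture law of one cell as $M_1+\Delta_\theta$, where $M_1$ is its law at $\theta=1$. By (D.1) and the Lemma, $\Delta_\theta$ has total variation norm at most $C\lambda^\ell$. Retaining only the terms with $N+i\le D$ changes it by at most $C\lambda^{D+1}$. The retained part is a polynomial in $1/\theta$ of degree at most $D$, with signed measures as coefficients. These bounds are uniform over cells.

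The law of the block is the product of its $K$ cell laws. Expand this product in the factors $\Delta_\theta$. The terms with more than $D$ such factors have total norm at most
$$\sum_{h>D}\frac{(CK\lambda^\ell)^h}{h!}\le C(K\lambda^\ell)^{D+1}.$$
In the remaining terms, replacing each $\Delta_\theta$ by its retained part costs at most $CK\lambda^{D+1}$ in total. Hence the law of the block is within
$$C\{(K\lambda^\ell)^{D+1}+K\lambda^{D+1}\}\tag{D.2}$$
of a polynomial in $1/\theta$ of degree at most $D^2$.

Choose $D^2+2$ distinct values of $t=1/\theta$ near one. The divided difference at these points annihilates polynomials of degree at most $D^2$. It does not annihilate $1/t$, whose divided difference is plus or minus the reciprocal of the product of the points. Normalizing its positive and negative parts gives two priors for $\theta$. They have different means, but equal moments of $1/\theta$ through degree $D^2$.

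Draw the block parameters independently from one prior or from the other. By (D.2), the two laws of the full data differ in total variation by at most $Ckn^{-\delta(D+1)}\to0$. Since $J\to\infty$, the ratio $\psi/\varepsilon$ converges in probability to different constants under the two priors. Every estimator therefore errs by at least $c\varepsilon$ with probability at least $1/2-o(1)$ under one of them. Thus $\mathcal R_n\ge c\varepsilon$. ∎

*Remark.* For each $n$, the construction uses a single target distribution. The lower bound therefore also holds when $P_0$ is known exactly. Propositions 3 and 4 together prove (8).

## eAppendix E. Sharp bounds

**Proposition 5.** *Let potential outcomes lie in $[0,1]$. The observed law is compatible with N1, N2, and N3′ if and only if $\Lambda_x$ has no negative cycle for $P_0$-almost every $x$. In that case the identified set for $\psi$ is (9).*

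**Proof:** Fix $x$ and a candidate vector of target means $t_z=m_{0z}(x)$. For trial $s$, we need values $m_{sz}\in[\mu^-_{sz},\mu^+_{sz}]$ such that the numbers $m_{sz}-t_z$, for $z\in\mathcal T_s$, have range at most $\Gamma_s$. Such values exist if and only if the intervals
$$[\mu^-_{sz}-t_z-\Gamma_s/2,\ \ \mu^+_{sz}-t_z+\Gamma_s/2],\qquad z\in\mathcal T_s,$$
have a common point. That holds exactly when every left endpoint is at most every right endpoint, that is, when $t_z-t_{z'}\le\mu^+_{sz}-\mu^-_{sz'}+\Gamma_s$ for all $z,z'\in\mathcal T_s$.

These inequalities are unaffected by translating $t$. Moreover, $t$ can be translated into $[0,1]^{\mathcal Z}$ exactly when all its differences are at most one. Up to translation, the admissible target means are therefore the solutions of
$$t_z-t_{z'}\le\Lambda_x(z,z')\quad\text{for all }z,z'.\tag{E.1}$$
Summing (E.1) around cycles excludes negative cycles. Summing along paths gives $-D_x(b,a)\le t_a-t_b\le D_x(a,b)$.

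Conversely, suppose there is no negative cycle. By the triangle inequality, both $t_z=D_x(z,b)$ and $t_z=-D_x(b,z)$ solve (E.1). They attain the two endpoints, and their convex combinations also solve (E.1).

Take such a combination with a coefficient that does not depend on $x$, and translate it to have minimum zero. For each trial, take the largest left endpoint above as the common point. Let $m_{sz}$ be the point of $[\mu^-_{sz},\mu^+_{sz}]$ nearest to $t_z$ plus that common point, and set unconstrained means equal to $\mu^-_{sz}$. All these choices are measurable in $x$. As the coefficient ranges over $[0,1]$, the completions defined in eAppendix A attain every value in (9). ∎
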